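# Recruitment Strategies That Follow a Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recruitment model of Kehne, Procaccia and Wang, a committee makes one batch of offers, candidates accept independently, and acceptances beyond a target are penalized. The optimal batch is a subset of the pool, but committees usually rank candidates and draw a line, and each of the obvious rankings can be arbitrarily bad. We ask how much ranking must cost, and which scores keep that cost small. We first show that the better of two lists, sorted by value and by expected value, always earns half of the optimum. This is tight, and it holds for linear and quadratic penalties. For the linear penalty, we then show that a one-parameter family of scores connecting these two lists is optimal up to five positions, for all values, probabilities, targets and penalty weights. Finally, every asymptotically optimal family of scores must reproduce the shortlists of this one.

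## 1 Introduction

An admissions meeting usually ends with a sorted spreadsheet and a line drawn across it. The procedure is easy to run and easy to explain. It also appears to throw something away: whether a long shot deserves an offer depends on who else is receiving one, and a score sees one candidate at a time.

Kehne et al. [8] give a model in which this concern can be made precise. Candidate $i$ has a value $x_i$ and accepts an offer with probability $p_i$. The committee maximizes the expected value of its recruits, less an expected penalty for missing a target. When overshooting is penalized linearly, they show that greedy selection by $p_i$, by $x_i$ and by $p_ix_i$ can each earn a vanishing fraction of the optimum. Their constant-factor algorithm therefore abandons ranking and enumerates subsets, in time exponential in $1/p_{\min}^2$.

Two of their observations suggest that ranking deserves another look. They raise, and then set aside, the hope of interpolating between the solutions of extreme cases. And in their experiments, one of the two value-based heuristics does well whenever the other does not. This leads to our question:

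> *If a committee may tune its scoring formula, but must then make offers from the top of the list, how much does it lose, and which formula should it use?*

**Our results.** We begin with the two value-based heuristics (Section 3.1). Under linear or quadratic overshoot penalties, their utilities *add up* to at least the optimum. The better one is thus a $1/2$-approximation, computed in $O(n^2)$ operations, and the constant is tight. The quadratic case had no guarantee in [8]. The same argument shows that ranking by value has ratio $\Theta(p_{\min})$ under the linear penalty, closing the gap between the bounds $\Omega(p_{\min}^2)$ and $O(p_{\min})$ of [8].

Our main result concerns the linear penalty and the lists sorted by
$$\frac{p_ix_i}{\log(1-p_i+p_ie^t)},\qquad t>0.$$
These run from the value list ($t\to0$) to the expected-value list ($t\to\infty$). On every instance, some prefix of one of them is as good as the best subset would be with five fewer positions. Its utility is also within $4.5$ average recruits of the optimum (Section 3.2). The constants depend on no parameter of the instance.

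We then show that the formula is forced (Section 3.3). Any family of rankings whose relative loss vanishes on large instances must produce every shortlist that these scores produce. In particular, neither finitely many rankings nor all the linear scores $x+\theta p$ suffice.

**Related work.** The model of [8] grew out of the sequential one of Purohit et al. [13]. Epstein and Ma [4] study the same single-batch problem with a linear penalty. They give nearly tight guarantees for the value list in terms of a lower bound on the ratio of values to the penalty weight. These tend to one as the target grows with that bound fixed, and no guarantee is possible without such a bound.

The closest result to our main theorem is due to Freund and Zhao [5], in the language of overbooking. For a fixed finite set of types, they show that the value list has bounded additive loss. Their constant depends on the types, and they exhibit a loss of square-root order in the instance size when two values nearly tie. Our bound is uniform over all instances.

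The denominator of our score is, up to scaling, the effective bandwidth of Hui [7] and Kelly [9]. Kleinberg et al. [10] use it to approximate packing problems with a constraint on the overflow probability. De [2] gives an approximation scheme for Bernoulli sizes that relaxes such a constraint. For Gaussian demands, Taaffe et al. [15] solve a selective newsvendor problem by sorting.

Our proofs borrow several ideas. We use the duality between expected overshoot and conditional value-at-risk [14], and approximate the latter by the entropic value-at-risk [1]. Projecting a feasible region to the plane is familiar from Nikolova et al. [12]. Lemma 2 is a version, for unequal probabilities, of the binomial inequality of Zubkov and Serov [16] (see also [6]). It serves only as a tool and we claim no novelty for it. We include a proof, based on the change of variable of Lugannani and Rice [11].

## 2 Problem Formulation

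There are $n$ candidates, a target $M\in\mathbb N_+$ and a weight $\lambda>0$. Candidate $i$ has *type* $(x_i,p_i)$, and the acceptance indicators $Z_i\sim\mathrm{Ber}(p_i)$ are independent. For $S\subseteq[n]$, let $N_S:=\sum_{i\in S}Z_i$ and $\mu_S:=\sum_{i\in S}p_i$. The reward, penalty and utility of $S$ are
$$R(S):=\sum_{i\in S}p_ix_i,\qquad V(S):=\mathbb E\,\rho(N_S),\qquad U(S):=R(S)-\lambda V(S).$$
We write $S^*$ for a maximizer of $U$, and $\mu^*:=\mu_{S^*}$.

Our main losses are $L_1^+$, where $\rho(k)=(k-M)_+$, and $L_2^+$, where $\rho(k)=(k-M)_+^2$. Under these, a candidate with $p_ix_i\le0$ never helps, so we assume $x_i>0$ and $p_i>0$. The two-sided losses $L_1$ and $L_2$ are $|k-M|$ and $(k-M)^2$.

The heuristics XGREEDY and XPGREEDY of [8] sort by $x_i$ and by $p_ix_i$, respectively. Each moves down its list and stops just before the first candidate who would strictly lower $U$. We denote their outputs by $S_X$ and $S_{XP}$. All prefixes of a list can be evaluated in $O(n^2)$ arithmetic operations, by updating the law of $N_S$ one candidate at a time.

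## 3 Theoretical Results

### 3.1 Warm-Up: Two Lists

Each heuristic can fail badly, but the two cannot fail badly on the same instance.

**Theorem 1.** *Let the loss be $L_1^+$ or $L_2^+$.*

*(a) On every instance, $U(S_X)+U(S_{XP})\ge U(S^*)$.*

*(b) For every $\epsilon>0$, there is an instance with $\max\{U(S_X),U(S_{XP})\}\le(\frac12+\epsilon)\,U(S^*)$.*

*(c) On every instance, $U(S_X)\ge\frac{p_{\min}}{1+p_{\min}}\,U(S^*)$.*

Appendix A.3 contains the proof. The idea is to remove from $S^*$ its $M$ likeliest members. XPGREEDY matches their reward without paying any penalty. XGREEDY can match the reward of the remainder using the same expected number of acceptances, though possibly with much riskier candidates. At worst its yield is Poisson, and we show that the $M$ removed candidates pay for this extra risk.

### 3.2 The Lists in Between

To get past one half we need more lists. For $t>0$, define
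$$b_t(p):=\frac1t\log(1-p+pe^t),\qquad s_t(x,p):=\frac{p\,x}{b_t(p)},$$
and write $s_t(i):=s_t(x_i,p_i)$. One can read $b_t(p)\in[p,1]$ as the fraction of a position reserved for an offer. A committee with $t$ near zero reserves the expected amount $p$, and a committee with large $t$ reserves a whole position. The score is the expected value per position reserved.

**Lemma 1.** *If $p_i>p_j$, then $s_t(i)/s_t(j)$ has positive derivative in $t$.*

This is verified in Appendix A.1. It follows that two distinct types tie for at most one $t$, which we call a *crossing point*. There are thus at most $\binom n2+1$ lists to try.

---
**Algorithm 1** SCORESWEEP

**Require:** Instance $(x,p,M,\lambda)$

1. Cut $(0,\infty)$ into open intervals at the crossing points.
2. For one $t$ in each interval, sort by decreasing $s_t$ and evaluate $U$ on every prefix.
3. **return** the best prefix $\widehat S$ found.
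---

The algorithm takes $O(n^4)$ operations, where locating a crossing point (the root of a monotone function of one variable) counts as one operation.

**Theorem 2** (Ranking is optimal up to five positions). *Let the loss be $L_1^+$. On every instance:*

*(a) $U(\widehat S)$ is at least the optimal utility for the same candidates and weight with target $M-5$.*

*(b) $U(\widehat S)\ge U(S^*)-\frac92\min\{\lambda,\bar x\}$, where $\bar x:=R(S^*)/\mu^*\le x_{\max}$.*

*(c) $U(\widehat S)\ge\big(1-\frac{9}{2M}-\frac{9}{\mu^*}\big)\,U(S^*)$.*

The proof, in Appendix A.4, has two steps. First, we replace the penalty by an expression in the sums $\sum_{i\in S}b_t(p_i)$. A small additive error would be useless here, since $\lambda$ can be arbitrarily large. Our error is instead a bounded *shift of the target*. Second, we maximize the new objective over fractional offer sets. Its gradient involves a single $t$, so the maximizer is a threshold set for $s_t$. Many candidates may tie at the threshold. We show that the tie can be resolved entirely toward the safest or entirely toward the riskiest of them, which amounts to moving $t$ slightly.

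The theorem also covers the two-sided loss $L_1$. Since $|k-M|=2(k-M)_+-(k-M)$, its objective differs by a constant from the $L_1^+$ objective with values $x_i+\lambda$ and weight $2\lambda$. (This is Theorem 5 of [8], where the shift is printed with the opposite sign.) Running SCORESWEEP on the shifted values therefore loses at most $9\lambda$.

We have not optimized the constants, but the order of the loss is correct.

**Proposition 1.** *For every $M$, there is an $L_1^+$ instance with $\mu^*>M-1$ on which*
$$U(S^*)-U(\widehat S)\ge\tfrac1{200}\max\{x_{\max},\,U(S^*)/M\}.$$

The instance is given in Appendix A.5.

### 3.3 The Score Is Forced

A simpler formula might seem to be enough. For the loss $L_2$ it is, since there
$$U(S)=\sum_{i\in S}p_i(x_i+\lambda p_i-\lambda)-\lambda(\mu_S-M)^2.$$
Over fractional sets, this expression is maximized by a fractional prefix of the list sorted by $x_i+\lambda p_i$. Rounding the last candidate at random costs at most $\lambda/4$. We now show that $L_1^+$ admits no such simplification.

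A *ranking rule* is any linear order on types. A *prefix* of the rule is a set of candidates that, along with each member, contains all candidates of higher-ranked types. A family $\mathcal F$ of rules is *asymptotically optimal* if its best prefix has utility $(1-o(1))U(S^*)$ along every sequence of $L_1^+$ instances with $U(S^*)/x_{\max}\to\infty$. By Theorem 2(b), the scores $s_t$ give such a family, however ties are broken.

**Theorem 3.** *Let $\mathcal F$ be asymptotically optimal. Let $t>0$, and let $A$ and $B$ be finite sets of types with $\min_As_t>\max_Bs_t$. Then some rule in $\mathcal F$ ranks every type in $A$ above every type in $B$.*

**Corollary 1.** *No finite family of rules is asymptotically optimal. Neither is the family of linear scores $x+\theta p$, $\theta\in\mathbb R$.*

Both statements are proved in Appendix A.6. The instances contain a large core of candidates who must receive offers. Together with a weight $\lambda$ that grows with $M$, the core fixes the committee's attitude to risk at any prescribed $t$. The remaining candidates then compete on $s_t$ alone.

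## 4 Discussion

Under a linear penalty, the interaction among offers can be summarized by one number $t$, at the cost of a few positions. This is most useful for large programs. For a small department five positions are too many, and Theorem 1 is the relevant guarantee.

We do not know the best constant in Theorem 2, or whether that theorem extends to $L_2^+$. Our results also assume that the probabilities are known and the acceptances independent.

## A Proofs

### A.1 Preliminaries

Write $\Delta\rho(k):=\rho(k+1)-\rho(k)$. For $i\notin S$, conditioning on $Z_i$ gives
$$U(S\cup\{i\})-U(S)=p_i\big(x_i-\lambda\,\mathbb E\,\Delta\rho(N_S)\big).\tag{1}$$

**Cumulant functions.** Let $\kappa_i(t):=\log(1-p_i+p_ie^t)$ and $K_S:=\sum_{i\in S}\kappa_i$. For a nonnegative vector $y$, let $K_y:=\sum_iy_i\kappa_i$ and $R(y):=\sum_iy_ip_ix_i$. We have $p_it\le\kappa_i(t)\le t$ for $t>0$. With $q=\kappa_i'\in(0,1]$, we also have $\kappa_i''=q(1-q)$ and $\kappa_i'''=(1-2q)\kappa_i''$, so $|\kappa_i'''|\le\kappa_i''$.

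For $t>0$,
$$\frac{\kappa_i'(t)}{\kappa_i(t)}=\frac{e^t}{e^t-1}\cdot\frac{1-e^{-\kappa_i(t)}}{\kappa_i(t)},\tag{2}$$
which is strictly decreasing in $\kappa_i(t)$, and hence in $p_i$. Since $\frac{d}{dt}\log s_t(i)=\frac1t-\kappa_i'/\kappa_i$, this proves Lemma 1.

**Gaussian notation.** Let $\xi$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. For $a\in\mathbb R$, we always write
$$\alpha:=\bar\Phi(a),\qquad c:=\phi(a)/\alpha.$$
Let $X_a$ be $\xi$ conditioned on $\xi>a$. It has mean $c>\max\{a,0\}$ and variance $1-c(c-a)$. Thus $dc/da=c(c-a)\in(0,1)$, so $c$ increases and $c-a$ decreases in $a$. As $c$ is also the normal hazard rate at $a$, the hazard rate of $X_a$ is at least $c$ throughout. Hence $X_a$ is a $(1/c)$-Lipschitz function of a standard exponential variable, and
$$\operatorname{Var}X_a\le\min\{1,c^{-2}\}.\tag{3}$$

**Approximate quantiles.** For a smooth convex $K$ with $K(0)=0$, define the nondecreasing function
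$$Q_K(z):=\inf_{t>0}\frac{K(t)+z^2/2}{t}\quad(z\ge0),\qquad Q_K(z):=\sup_{t<0}\frac{K(t)+z^2/2}{t}\quad(z<0).$$
It increases when $K(t)/t$ increases pointwise, and adding $At$ to $K$ adds $A$ to $Q_K$. Moreover, for $\epsilon>0$,
$$|Q_{K+\epsilon^2t^2/2}(z)-Q_K(z)|\le\epsilon|z|.\tag{4}$$
To see this for $z>0$, replace any $t$ by the $t'$ with $1/t'=1/t+\epsilon/z$, and use $K(t')/t'\le K(t)/t$ and $t'\le z/\epsilon$. The case $z<0$ is symmetric, and $Q_K(0)=K'(0)$.

Let $J_K(t):=tK'(t)-K(t)=\int_0^twK''(w)\,dw$. Call $K$ *regular* if $\inf K''>0$ and $|K'''|\le K''$. For regular $K$ and $z>0$, the infimum above is attained at a unique $t$, and
$$J_K(t)=z^2/2,\qquad Q_K(z)=K'(t),\qquad Q_K'(z)=z/t.\tag{5}$$

**Lemma 2.** *Fix $S$. Let $I(k):=\sup_t\{tk-K_S(t)\}$ and $g(k):=\operatorname{sgn}(k-\mu_S)\sqrt{2I(k)}$. For every integer $k$,*
$$\mathbb P(N_S>k)\le\bar\Phi(g(k))\le\mathbb P(N_S\ge k).\tag{6}$$
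*Consequently, $N_S$ and $\xi$ can be coupled so that $|N_S-Q_{K_S}(\xi)|\le1$ almost surely.*

### A.2 Proof of Lemma 2

Write $N=N_S$. Candidates with $p_i=1$ only shift $N$, so assume that $S=[n]$ and all $p_i<1$. Inequality (6) is trivial if $n=0$ or $k\notin[0,n]$. For $k=n$ it follows from $\mathbb P(N=n)=e^{-I(n)}$, and $k=0$ is symmetric. So let $0<k<n$. By the symmetry $N\mapsto n-N$ and continuity in $p$, we may assume $k>\mu_S$. Write $g=g(k)>0$.

**The contour.** On $\mathbb C\setminus(-\infty,0]$, let
$$F(z):=\sum_i\log(1-p_i+p_iz)-k\log z,$$
so that $e^{F(z)}=\mathbb E\,z^{N-k}$. On the positive axis, $F$ decreases to its minimum $-g^2/2$ at a point $z_0>1$, and then increases.

In the upper half-plane, $zF'(z)=\sum_i\frac{p_iz}{1-p_i+p_iz}-k$ has positive imaginary part. So for fixed $\theta\in(0,\pi)$, the quantity $\operatorname{Im}F(re^{\mathrm i\theta})$ increases strictly in $r$, from $-k\theta$ to $(n-k)\theta$. Its zeros form a smooth curve $\Gamma$, given by $r=r(\theta)$.

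As $\theta\to0$ we have $r(\theta)\to z_0$, because $\operatorname{Im}F(re^{\mathrm i\theta})/\theta\to rF'(r)$. As $\theta\to\pi$, the radius stays bounded away from $0$ and $\infty$, because $\operatorname{Im}F$ tends to $-k\pi$ for small $r$ and to $(n-k)\pi$ for large $r$.

Along $\Gamma$, the derivative $dF/d\theta=zF'(z)\,(r'/r+\mathrm i)$ is real. It therefore equals $-(1+(r'/r)^2)\operatorname{Im}(zF')<0$. So we can parametrize $\Gamma$ by $v\in(0,v_1)$, with $v_1\le\infty$, such that $F=-(g^2+v^2)/2$.

**An inequality between angles.** In the upper half-plane, $2F+g^2$ is real only on $\Gamma$, where it is negative. It thus has an analytic square root $\eta$ with $\operatorname{Im}\eta>0$. This root extends continuously to $(0,\infty)$, with the real values $\operatorname{sgn}(z-z_0)\sqrt{2F+g^2}$.

By the Nevanlinna representation [3, Chapter II], every analytic self-map of the upper half-plane with continuous real boundary values on $(0,\infty)$ satisfies
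$$\eta(z)-\eta(1)=b\,(z-1)+\int_{[0,\infty)}\frac{z-1}{z+u}\,d\sigma(u)$$
for some $b\ge0$ and nonnegative measure $\sigma$. Every term has argument between $\arg\frac{z-1}{z}$ and $\arg(z-1)$, both of which lie in $(0,\pi)$. On $\Gamma$ the left side is $g+\mathrm iv$, so
$$A_-(v):=\arg(1-1/z)\ \le\ \arctan(v/g)\ \le\ \arg(z-1)=:A_+(v).\tag{7}$$
Both $A_\pm$ tend to $0$ as $v\to0$. As $v\to v_1$, we have $A_-\to0$ and $A_+\to\pi$. Extending them by these constants beyond $v_1$ preserves (7).

**Integration.** For a contour around $0$ and $1$, the residue theorem gives
$$\mathbb P(N\ge k)=\frac1{2\pi \mathrm i}\oint e^F\,d\log(z-1),\qquad \mathbb P(N>k)=\frac1{2\pi \mathrm i}\oint e^F\,d\log(1-1/z).$$
Use $\Gamma$ and its mirror image, closed across the negative axis by a circular arc whose length tends to zero. Since $e^F$ is real on $\Gamma$, the two probabilities equal
$$\frac1\pi\int_\Gamma e^F\,dA_\pm=\frac1\pi\int_0^\infty A_\pm(v)\,v\,e^{-(g^2+v^2)/2}\,dv,$$
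after integrating by parts. With $\arctan(v/g)$ in place of $A_\pm$, the right side is the standard Gaussian measure of a half-plane at distance $g$ from the origin, written in polar coordinates. That measure is $\bar\Phi(g)$, so (7) gives (6).

**The coupling.** Set $N=k$ when $\mathbb P(N>k)<\bar\Phi(\xi)\le\mathbb P(N\ge k)$. By (6), $g(N-1)<\xi<g(N+1)$ almost surely. By the definitions, $z<g(k)$ implies $Q_{K_S}(z)\le k$, and $z>g(k)$ implies $Q_{K_S}(z)\ge k$. Hence $N-1\le Q_{K_S}(\xi)\le N+1$. $\square$

### A.3 Proof of Theorem 1

The following lemma is proved in Appendix A.3.1.

**Lemma 3** (Poisson Bound). *Let the loss be $L_1^+$ or $L_2^+$. Let $H$ consist of the $\min\{M,|S|\}$ members of $S$ with the largest probabilities, and let $Y$ be Poisson with mean $\nu:=\mu_{S\setminus H}$. Then $\mathbb E\,\rho(Y)\le V(S)$.*

**Parts (a) and (c).** Index the candidates by decreasing value. The second factor in (1) is nonincreasing along this list, so $S_X$ is a best prefix of it.

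Apply Lemma 3 to $S^*$. Choose $j$ and $\gamma\in[0,1]$ with $\mu_{[j-1]}+\gamma p_j=\nu$. Consider making offers to $[j-1]$, and also to $j$ with probability $\gamma$. Among all fractional sets with mean $\nu$, this one has the largest reward, so its reward is at least $R(S^*\setminus H)$.

Its yield is a sum of independent Bernoulli variables with total mean $\nu$. Each is dominated in convex order by a Poisson variable of the same mean, so the penalty is at most $\mathbb E\rho(Y)\le V(S^*)$. Its utility is an average of the utilities of two prefixes. Therefore
$$U(S_X)\ge R(S^*\setminus H)-\lambda V(S^*)=U(S^*)-R(H).$$

Each heuristic takes its first $\min\{M,n\}$ candidates without penalty, and never lowers its utility afterwards. Hence $R(H)\le U(S_{XP})$, which gives (a). Likewise $R(H)\le\sum_{i\in H}x_i\le U(S_X)/p_{\min}$, which gives (c).

**Part (b).** Fix a large $M$ and let $d=M^2$. For small $\eta>0$, set $\lambda=\eta^{-M}/\binom dM$ and take

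- $2d$ long shots of type $(1,\eta)$;
- one middle candidate of type $(\frac12,2d\eta)$;
- $M$ sure candidates of type $(2\eta,1)$.

XPGREEDY takes the middle candidate and $M-1$ sure candidates. The next sure candidate contributes $2\eta-2d\eta\lambda<0$, so $U(S_{XP})\le(d+2M)\eta$.

XGREEDY begins with the long shots. For a set $S$ of $d+1$ of them, $\lambda\,\mathbb P(N_S\ge M)\to\binom{d+1}M/\binom dM>1$ as $\eta\to0$. By (1) it goes no further, so $U(S_X)\le(d+1)\eta$.

Now let $S$ consist of the middle candidate and $j=\lfloor(1-M^{-1/2})d\rfloor$ long shots. Then $R(S)=(d+j)\eta$, and for either loss
$$\lim_{\eta\to0}\frac{\lambda V(S)}\eta=\frac{\binom j{M+1}+2d\binom jM}{\binom dM}\le3d\,(j/d)^M\le3d\,e^{-\sqrt M}.$$
Let $\eta\to0$ and then $M\to\infty$. The optimum is at least $(2-o(1))d\eta$, while both heuristics earn at most $(1+o(1))d\eta$. $\square$

#### A.3.1 Proof of Lemma 3

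Assume $|S|>M$, since otherwise $\nu=0$. For $w\in[0,1]$, let $N^w_A$ be the yield of $A\subseteq S$ when every probability is multiplied by $w$. Let $Y^w$ be Poisson with mean $w\nu$. We compare $f(w):=\mathbb E\rho(N_S^w)$ with $h(w):=\mathbb E\rho(Y^w)$. Both functions and their first derivatives vanish at $0$.

Give each candidate $i$ an independent exponential clock of rate $p_i$. Since $1-e^{-wp_i}\le wp_i$, the variable $N_A^w$ stochastically dominates the number of clocks in $A$ that ring by time $w$. As long as at most $M$ members of $S$ have rung or lie outside $A$, the next ring arrives at rate at least $\nu$.

**Linear loss.** The clocks show that $\mathbb P(N^w_{S\setminus\{i\}}\ge M)\ge\mathbb P(Y^w\ge M)$. Hence
$$f'(w)=\sum_{i\in S}p_i\,\mathbb P(N^w_{S\setminus\{i\}}\ge M)\ge\nu\,\mathbb P(Y^w\ge M)=h'(w).$$

**Quadratic loss.** Here $\Delta^2\rho(k)=\mathbf 1\{k\ge M-1\}+\mathbf 1\{k\ge M\}$. Let $P_1:=\mathbb P(Y^w\ge M-1)$ and $P_2:=\mathbb P(Y^w\ge M)$, so that $h''(w)=\nu^2(P_1+P_2)$. Write the largest probability in $S\setminus H$ as $\delta\nu$, where $\delta\in(0,1]$.

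In $S\setminus\{i,j\}$, the first $M-1$ rings arrive at rate at least $\nu$, and the next at rate at least $(1-\delta)\nu$. Since $1-e^{-(1-\delta)u}\ge(1-\delta)(1-e^{-u})$ for $u\ge0$, we obtain
$$\mathbb E\,\Delta^2\rho(N^w_{S\setminus\{i,j\}})\ge P_1+(1-\delta)P_2.$$
Summing over ordered pairs in $S$, we also have $\sum_{i\ne j}p_ip_j\ge\mu_S\,\nu\ge(1+\delta)\nu^2$. Therefore
$$f''(w)=\sum_{i\ne j}p_ip_j\,\mathbb E\,\Delta^2\rho(N^w_{S\setminus\{i,j\}})\ge\nu^2\big(P_1+P_2+\delta P_1-\delta^2P_2\big)\ge h''(w).$$
In both cases, integration gives $f(1)\ge h(1)$. $\square$

### A.4 Proof of Theorem 2

Our substitute for the penalty is
$$\Psi_K(m):=\sup_{a\in\mathbb R}\ \alpha\,\big(Q_K(c)-m\big),$$
where $\alpha$ and $c$ depend on $a$ as in Appendix A.1.

**Lemma 4** (Shift Lemma). *For every $S$ and every real $m$,*
$$\Psi_{K_S}(m+\tfrac74)\le\mathbb E(N_S-m)_+\le\Psi_{K_S}(m-\tfrac54).$$

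To make the substitute differentiable, we add a centered fair coin and a small Gaussian to the yield. Fix $\epsilon>0$ and $m\in\mathbb R$. For $y\in[0,1]^n$, let
$$\widehat K_y(t):=K_y(t)+\log\cosh(t/2)+\epsilon^2t^2/2,\qquad W(y):=R(y)-\lambda\Psi_{\widehat K_y}(m).$$
Each $\widehat K_y$ is regular. Define
$$\ell_y(a):=Q_{\widehat K_y}(c)-(c-a)\,Q'_{\widehat K_y}(c).$$

**Lemma 5** (Uniqueness Lemma). *The function $\ell_y$ has positive derivative and maps $\mathbb R$ onto $\mathbb R$. The supremum defining $\Psi_{\widehat K_y}(m)$ is attained exactly at the solution of $\ell_y(a)=m$.*

A *fractional prefix* of a list is a vector that reads $(1,\dots,1,\gamma,0,\dots,0)$ along the list, with $\gamma\in[0,1]$.

**Lemma 6** (Prefix Lemma). *The maximum of $W$ over $[0,1]^n$ is attained at a fractional prefix of a list examined by* SCORESWEEP.

These lemmas are proved in Appendices A.4.1–A.4.3. We first deduce the theorem.

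**Rounding.** Take $m=M-\frac94$. Let $y'$ be the maximizer from Lemma 6, and let $T$ be its support. Then $R(T)\ge R(y')$. Since only one coordinate is rounded up, $K_T(t)\le\widehat K_{y'}(t)+t$ for $t>0$. By Lemma 4,
$$V(T)\le\Psi_{K_T}(M-\tfrac54)\le\Psi_{\widehat K_{y'}}(m).$$
Hence $U(\widehat S)\ge U(T)\ge\max W$.

**Comparison with an arbitrary set.** Let $S\subseteq[n]$, $\beta\in[0,1]$ and $y=(1-\beta)\mathbf 1_S$. For $t>0$,
$$\widehat K_y(t)\le K_S(t)+(\tfrac12-\beta\mu_S)\,t+\epsilon^2t^2/2.$$
Using (4) and $\alpha c=\phi(a)\le1$, we get $\Psi_{\widehat K_y}(m)\le\Psi_{K_S}(m-\frac12+\beta\mu_S)+\epsilon$. Apply Lemma 4 again, and let $\epsilon\to0$. This gives
$$U(\widehat S)\ge(1-\beta)R(S)-\lambda\,\mathbb E\big(N_S-M+\tfrac92-\beta\mu_S\big)_+.\tag{8}$$

**Parts (a) and (b).** Taking $\beta=0$ in (8) proves (a), and shows that the loss is at most $\frac92\lambda$. If $\mu^*\ge\frac92$, taking $S=S^*$ and $\beta=9/(2\mu^*)$ bounds the loss by $\frac92\bar x$. If $\mu^*<\frac92$, the same bound holds because $U(S^*)\le\mu^*\bar x$ and $U(\widehat S)\ge0$.

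**Part (c).** Write $N$, $R$ and $V$ for the yield, reward and penalty of $S^*$. By optimality and (1), each $i\in S^*$ has $x_i\ge\lambda\,\mathbb P(N_{S^*\setminus\{i\}}\ge M)$. Multiplying by $p_i$ and summing,
$$R\ge\lambda\,\mathbb E[N\mathbf 1\{N>M\}]=\lambda V+\lambda M\,\mathbb P(N>M).$$
Reveal the decisions one at a time. After the $(M+1)$st acceptance, at most $\mu^*$ more are expected, so $V\le(1+\mu^*)\,\mathbb P(N>M)$. Together these give $U(S^*)\ge RM/(M+1+\mu^*)$. Thus $\bar x\le(\frac1M+\frac2{\mu^*})\,U(S^*)$, and (c) follows from (b). $\square$

#### A.4.1 Proof of Lemma 4

Since $Q_{K_S}$ is nondecreasing and bounded,
$$\mathbb E(Q_{K_S}(\xi)-m)_+=\sup_a\ \alpha\,\big(\mathbb E\,Q_{K_S}(X_a)-m\big).$$
By the coupling in Lemma 2, it therefore suffices to show, for $K=K_S$ and every $a$, that
$$Q_K(c)-\tfrac34\le\mathbb E\,Q_K(X_a)\le Q_K(c)+\tfrac14.\tag{9}$$
By (4), it is enough to prove (9) for regular $K$.

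**Reduction to Poisson variables.** Let $t_0>0$ solve $J_K(t_0)=c^2/2$. Define $K_\pm(t):=A_\pm t+B_\pm(e^{\pm t}-1)$. Choose $B_\pm>0$ so that $J_{K_\pm}(t_0)=c^2/2$, and then $A_\pm$ so that $K_\pm(t_0)=K(t_0)$. With these choices, $Q_{K_\pm}(c)=Q_K(c)$.

Let $D$ be either $K_+-K$ or $K-K_-$. By regularity, $e^{-t}K''$ is nonincreasing and $e^tK''$ is nondecreasing. So $D''$ is a positive function times a nondecreasing one. Since $\int_0^{t_0}wD''(w)\,dw=0$, there is a point of $(0,t_0)$ with $D''\le0$ to its left and $D''\ge0$ to its right. Consequently,
$$\big(D(t)/t\big)'=t^{-2}\int_0^twD''(w)\,dw$$
is nonpositive for $t<t_0$, including negative $t$, and nonnegative for $t>t_0$. As $D(t_0)=0$, we get $D(t)/t\ge0$ everywhere. Writing $P_B:=Q_{B(e^t-1)}$, it follows that
$$A_--P_{B_-}(-z)\le Q_K(z)\le A_++P_{B_+}(z)\tag{10}$$
for all $z$, with equality at $z=c$.

**The Poisson case.** We have $P_B(z)=0$ for $z\le-\sqrt{2B}$. For larger $z$ we have $P_B(z)=Be^u$, where $u$ has the sign of $z$ and solves $B(ue^u-e^u+1)=z^2/2$. On this range $P_B'=z/u$, so
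$$\Big(\frac{d}{dz}\sqrt{P_B}\Big)^2=\frac{z^2}{4u^2P_B(z)}=\frac{u-1+e^{-u}}{2u^2}=\frac12\int_0^1(1-w)e^{-wu}\,dw=:\omega(u).$$
The function $\omega$ is decreasing, with $\omega(0)=\frac14$ and $\omega(-\frac32)<\frac12$. So $\sqrt{P_B}$ is concave on this range, and $P_B$ lies everywhere below the square of any of its tangent lines. If $X$ has its mean in this range, with parameter $u$, then
$$\mathbb E\,P_B(X)\le P_B(\mathbb EX)+\omega(u)\operatorname{Var}X.\tag{11}$$

For $X=X_a$ we have $u>0$. By (3), the last term of (11) is at most $\frac14$. With (10), this gives the upper bound in (9).

For $X=-X_a$, first suppose that $P_B(-c)\ge\frac14$. If $u\ge-\frac32$, the last term of (11) is at most $\frac12$. If $u<-\frac32$, then by (3) it is at most $1/(4u^2P_B(-c))\le\frac49$.

Suppose instead that $P_B(-c)<\frac14$. Increase $B$ until $P_B(-c)=\frac14$. This can only increase $P_B$ pointwise, so the previous case gives $\mathbb E\,P_B(-X_a)\le\frac34$ for the original $B$.

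In all cases $\mathbb E\,P_B(-X_a)\le P_B(-c)+\frac34$. With (10), this gives the lower bound in (9). $\square$

#### A.4.2 Proof of Lemma 5

Write $K=\widehat K_y$ and $Q=Q_K$, and let $t>0$ solve $J_K(t)=c^2/2$. Using $dc/da=c(c-a)$, we find
$$\frac d{da}\big[\alpha\,(Q(c)-m)\big]=\phi(a)\,\big(m-\ell_y(a)\big).$$
So the second claim follows from the first.

By (5) and $dt/dc=c/(tK''(t))$,
$$\ell_y(a)=K'(t)-\frac{c(c-a)}t,\qquad\ell_y'(a)=\frac ct\big[1-(c-a)^2\vartheta\big],\qquad\vartheta:=1-\frac{c^2}{t^2K''(t)}.$$
Regularity gives $K''(wt)\ge e^{-(1-w)t}K''(t)$ for $w\in[0,1]$. Hence
$$\frac{c^2}{t^2K''(t)}=2\int_0^1w\,\frac{K''(wt)}{K''(t)}\,dw\ge2\int_0^1w\big(1-(1-w)t\big)\,dw=1-\frac t3,$$
and so $\vartheta\le\min\{1,t/3\}$.

**Case 1: $a\ge0$.** Here $c-a\le\sqrt{2/\pi}<1$, so $\ell_y'(a)>0$.

**Case 2: $a<0$.** This is where the fair coin is needed. Let $J_0:=J_{\log\cosh(t/2)}$. Then
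$$J_0(t)\le c^2/2<1/\pi<0.32<\tanh1-\log\cosh1=J_0(2),$$
so $t<2$. The ratio $J_0(t)/t^2$ is decreasing, because the second derivative of $\log\cosh(t/2)$ decreases for $t>0$. Thus $c^2/2\ge0.08\,t^2$, that is, $t\le\frac52c$. It now suffices to show that $c(c-a)^2<\frac65$.

At $a=-0.8$ we have $c<0.4$ and $\alpha>0.78$. For $-0.8\le a<0$, it follows that $c-a<1.2$, and we know that $c(c-a)<1$. For $a\le-0.8$, it follows that $c-a\le\frac32|a|$ and $c\le\phi(a)/0.78$. Since $a^2\phi(a)<0.3$, this gives $c(c-a)^2<1$.

**The range of $\ell_y$.** As $a\to-\infty$, we have $\ell_y(a)\le K'(2)-\frac25|a|\to-\infty$. As $a\to\infty$, we have $t\to\infty$ and $\ell_y(a)\ge\epsilon^2t-1/t\to\infty$. $\square$

#### A.4.3 Proof of Lemma 6

By Lemma 5, each $y$ has exactly one pair $(a,t)$, with $t>0$, that satisfies
$$J_{\widehat K_y}(t)=c^2/2,\qquad\widehat K_y'(t)=m+c(c-a)/t.\tag{12}$$
We call it the *active pair* of $y$. Since $J'_{\widehat K_y}(t)>0$ and $\ell_y'(a)>0$, it depends smoothly on $y$ by the implicit function theorem. Let
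$$\Lambda(y,a,t):=R(y)-\lambda\alpha\Big(\frac{\widehat K_y(t)+c^2/2}t-m\Big).$$
At the active pair, $W(y)=\Lambda(y,a,t)$, and $t$ is the unique maximizer of $\Lambda(y,a,\cdot)$. The partial derivatives of $\Lambda$ in $a$ and $t$ both vanish there. Therefore
$$\frac{\partial W}{\partial y_i}=p_ix_i-\lambda\alpha\,b_t(p_i)=b_t(p_i)\,\big(s_t(i)-\lambda\alpha\big).$$

**A maximizer is a threshold solution.** Let $y^*$ maximize $W$, with active pair $(a^*,t^*)$, and put $\tau:=\lambda\bar\Phi(a^*)$. By the first-order conditions, $y^*$ lies in the face
$$\mathcal C:=\{y\in[0,1]^n:\ y_i=1\text{ if }s_{t^*}(i)>\tau,\quad y_i=0\text{ if }s_{t^*}(i)<\tau\}.$$
The free coordinates of $\mathcal C$ belong to the *tied* candidates, whose score is $\tau$. The function $\Lambda(\cdot,a^*,t^*)$ is constant on $\mathcal C$, with value $W(y^*)$.

Define the affine map
$$\Pi(y):=\big(\widehat K_y(t^*),\,J_{\widehat K_y}(t^*)\big)\in\mathbb R^2.$$
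By (12), $y$ has active pair $(a^*,t^*)$ if and only if $\Pi(y)=\Pi(y^*)$.

**The point $\Pi(y^*)$ is not interior to $\Pi(\mathcal C)$.** Suppose that it is. Choose three points of $\mathcal C$ whose images form a triangle with $\Pi(y^*)$ in its interior.

Consider the map $y\mapsto\ell_y(a^*)=Q_{\widehat K_y}(c)-c(c-a^*)/t_y$. Here $c$ corresponds to $a^*$, and $t_y$ solves $J_{\widehat K_y}(t_y)=c^2/2$. At $y^*$, the differentials with respect to $y$ are
$$dQ_{\widehat K_y}(c)=\frac{d\Pi_1}{t^*},\qquad dt_y=-\frac{d\Pi_2}{t^*\widehat K''_{y^*}(t^*)}.$$
So the differential of $\ell_y(a^*)$ at $y^*$ is a nonzero linear function of $d\Pi$.

Shrink the three points toward $y^*$ by a common small factor. Then $\ell_y(a^*)-m$ is positive at one of them and negative at another, so it vanishes at some $y\in\mathcal C$ on the segment between these two. The image $\Pi(y)$ lies on a side of the shrunken triangle, so $\Pi(y)\ne\Pi(y^*)$. The active pair of $y$ is thus $(a^*,t)$ for some $t\ne t^*$. Hence
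$$W(y)=\Lambda(y,a^*,t)>\Lambda(y,a^*,t^*)=W(y^*),$$
a contradiction.

**Boundary points come from prefixes.** The set $\Pi(\mathcal C)$ is a translate of the Minkowski sum of the segments from $0$ to $(\kappa_i(t^*),J_{\kappa_i}(t^*))$, over the tied candidates $i$. These vectors have positive first coordinate. By (2), their slopes $t^*\kappa_i'/\kappa_i-1$ are strictly decreasing in $p_i$.

The boundary of such a sum consists of two chains, traced by adding the segments in increasing and in decreasing order of slope. This includes the degenerate cases, where the sum is a segment or a point. So some $y'\in\mathcal C$ with $\Pi(y')=\Pi(y^*)$ fills the tied coordinates in order of increasing or of decreasing $p_i$. It has active pair $(a^*,t^*)$, and hence $W(y')=W(y^*)$.

By Lemma 1, for $t$ just below $t^*$ the score $s_t$ lists the tied candidates by increasing $p_i$. For $t$ just above $t^*$ it lists them by decreasing $p_i$. Tied candidates with equal probabilities have the same type and are interchangeable. All other candidates stay on their own side of the tied group. Thus $y'$ can be taken to be a fractional prefix of one of these two lists, and SCORESWEEP examines both. $\square$

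### A.5 Proof of Proposition 1

Let $\lambda=100$. Take candidates $1,2,3$ of types $(60,0.1)$, $(50,0.2)$ and $(28,0.5)$, together with $M-1$ sure candidates of type $(200,1)$. The sure candidates head every list, and they belong to $S^*$ by (1).

What remains is an instance with target $1$. In it, $\{1,3\}$ has utility $15$. The sets $\{1\}$ and $\{2\}$ have utilities $6$ and $10$, and every other nonempty set has utility $14$.

At $t=\log11$, the three scores are proportional to $6/\log2$, $10/\log3$ and $14/\log6$, and the second is the largest. By Lemma 1, candidate $2$ precedes candidate $1$ for all larger $t$, and precedes candidate $3$ for all smaller $t$. So $\{1,3\}$ is never a prefix, and SCORESWEEP loses at least $1$. Finally, $x_{\max}\le200$, $U(S^*)\le200M$ and $\mu^*=M-0.4$. $\square$

### A.6 Proof of Theorem 3

Choose $\tau>0$ strictly between $\max_Bs_t$ and $\min_As_t$. Add to $A$ a new *core* type, with probability $\frac12$ and score above $\tau$. Choose $0<t_-<t<t_+$ so that, for every $u\in[t_-,t_+]$, we have $s_u>\tau$ on $A$ and $s_u<\tau$ on $B$.

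**The instances.** We index vectors by types. Let $\bar y$ equal $1$ on the core type and $\delta>0$ on the others. Let $y^\circ$ equal $\bar y$ on $A$ and $0$ on $B$. Put
$$m:=K_{y^\circ}'(t),\qquad I:=tm-K_{y^\circ}(t)=\max_u\{um-K_{y^\circ}(u)\}>0.$$

If $0\le y\le\bar y$ and $R(y)\ge R(y^\circ)$, then the core coordinate of $y$ is $1-O(\delta)$. In that case $K_y'(u)=\frac{e^u}{1+e^u}+O(\delta)$, uniformly in $u$. We can therefore fix $\delta$ so small that every such $y$ satisfies
$$K_y'(t_-)<m<K_y'(t_+).\tag{13}$$

The $r$th instance has $\lfloor r\bar y_j\rfloor$ candidates of type $j$, target $M=\lceil rm\rceil$ and weight $\lambda=e^{rI}$. Let $S$ consist of all candidates with types in $A$. Since $z_+\le e^{tz}/t$, we have $V(S)\le e^{K_S(t)-tM}/t\le e^{-rI}/t$. Thus $U(S^*)\ge rR(y^\circ)-O(1)$, while $x_{\max}$ stays fixed.

By asymptotic optimality, there are prefixes $T_r$ of rules in $\mathcal F$ with $U(T_r)\ge rR(y^\circ)-o(r)$. Along a subsequence, the type counts of $T_r$ divided by $r$ converge to some $y$ with $0\le y\le\bar y$ and $R(y)\ge R(y^\circ)$.

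**The limit is $y^\circ$.** For large $r$ we have $U(T_r)\ge0$, so
$$\mathbb P(N_{T_r}\ge M+1)\le V(T_r)\le R(T_r)/\lambda=O(r)\,e^{-rI}.$$
By (6) and the estimate $-\log\bar\Phi(z)\sim z^2/2$, it follows that
$$\sup_u\{u(M+1)-K_{T_r}(u)\}\ge rI-o(r).$$
By (13), this supremum is attained in $[t_-,t_+]$ for large $r$. Passing to a further subsequence, we find $u\in[t_-,t_+]$ with
$$um-K_y(u)\ge I\ge um-K_{y^\circ}(u).$$
So $K_y(u)\le K_{y^\circ}(u)$. Together with $R(y)\ge R(y^\circ)$, this gives
$$\sum_j(y_j-y_j^\circ)\,b_u(p_j)\,\big(s_u(j)-\tau\big)\ge0.$$
On $A$ we have $y_j\le y_j^\circ$ and $s_u(j)>\tau$. On $B$ we have $y_j\ge y_j^\circ$ and $s_u(j)<\tau$. Every term with $y_j\ne y_j^\circ$ is therefore negative, so $y=y^\circ$.

For large $r$ in the subsequence, $T_r$ thus contains a candidate of every type in $A$ and omits a candidate of every type in $B$. The rule of which $T_r$ is a prefix ranks all of $A$ above all of $B$. $\square$

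#### A.6.1 Proof of Corollary 1

**Finite families.** Take $k$ types with $p=1$ and values in $(1,1.1)$, and $k$ types with $p=\frac12$ and values in $(1.4,1.5)$. We have $s_t(x,1)=x$ and $s_t(x,\frac12)=x/(2b_t(\frac12))$, where $2b_t(\frac12)$ ranges over $(1,2)$.

Any pair of value cutoffs $\tau\in[1,1.1]$ and $\tau'\in[1.4,1.5]$ for the two groups is therefore a single cutoff for some $s_t$. This yields $(k+1)^2$ sets of types. By Theorem 3, each must be an initial segment of these $2k$ types under some rule of an asymptotically optimal family. One rule has only $2k+1$ initial segments, and $k$ is arbitrary.

**Linear scores.** Fix $t>0$. The level curve $s_t=1$ is
$$x=\frac{b_t(p)}p=\frac1t\int_0^{e^t-1}\frac{dw}{1+wp},$$
which is strictly convex in $p$. Let $B$ consist of two types just below the curve, with different probabilities. Let $A$ consist of one type above the curve but strictly below the segment joining those two. Then $s_t$ ranks $A$ above $B$. However, every score $x+\theta p$ ranks some type of $B$ strictly above the type in $A$. By Theorem 3, the linear scores are not asymptotically optimal. $\square$
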